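# Zero crossings identify a tensor varying-coefficient model from a single subject

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-modal imaging studies record few subjects at many time points. We ask what one subject reveals in the tensor varying-coefficient model of Guha Niyogi, Lindquist and Maiti. When the covariates are smooth, the time courses can absorb a change of the covariate loadings everywhere except at zeros of the projected covariates. We show that these zeros can identify the whole model. With $J$ time points and Sobolev smoothness $s$, the local minimax squared error is $J^{-s/(s+1)}$ for the coefficient and $J^{-(2s+1)/(2s+2)}$ for the covariate loadings. The estimated loadings are asymptotically normal, with a precision matrix that is a finite sum over the crossings. We also find the exact number of subjects needed for the classical rate $J^{-2s/(2s+1)}$. For generic loadings, rank $R$ and $Q$ response entries, it is $\max\{2,\lfloor R/Q\rfloor+1\}$, however large the covariate tensor is.

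*Key words and phrases:* CP decomposition; concurrent regression; identifiability; minimax rate; zero crossing.

## I. Introduction

Imaging experiments tend to have long recordings and few participants. The analysis in [1], which relates fMRI volumes to eye-tracking signals, has 14 subjects and 451 time points. Its model regresses a tensor response concurrently on a tensor covariate, with a smooth coefficient of low CP rank. The covariates are also regarded as smooth curves. The accompanying theory lets the number of subjects grow and requires the unrestricted spline design to be well conditioned.

Can the model be fitted to one person? At first sight it cannot. With rank one and a scalar response, the mean is $f(t)\langle x(t),u\rangle$. Any other loading $\bar u$ gives the same mean with the time course

$$\bar f(t)=f(t)\,\frac{\langle x(t),u\rangle}{\langle x(t),\bar u\rangle}.\tag{1}$$

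The only obstruction is that the denominator may vanish where the numerator does not. We show that this obstruction is enough for identification, and we determine how much information it carries.

Earlier work on tensor regression does not meet this problem. Identifiability in [1], [2] refers to all possible covariate values, rather than to an observed trajectory. The dynamic and functional models of [3], [4] use many subjects, and the single-series model of [5] has a constant coefficient. Varying coefficients can be estimated from one series when the covariates are mixing or independent from one observation to the next [6], [7]. Every short window then has a nondegenerate design, which a smooth trajectory does not provide.

The closest results come from two other areas. Regression with a vanishing design density or multiplier is studied in [8]–[10], and the exponent $s/(s+1)$ is the one found there for a *known* multiplier with simple zeros. Here the multiplier is unknown and is itself a target. In noiseless blind calibration with unrestricted gains, two snapshots can suffice and one does not [11]. That problem resembles our rank-one case without smoothness. For a scalar response, our count of $R+1$ subjects parallels a count in subspace identification from incomplete vectors [12]. The idea that zero crossings can determine a signal is classical [13].

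This article makes three contributions. First, we give conditions for identification from one subject, which are necessary and sufficient for long stationary recordings. Second, we obtain the single-subject minimax rates and a limit law for the covariate loadings. Third, we find the exact number of subjects at which the penalized estimator of [1] attains the classical rate, and show that no estimator attains it with fewer. We are not aware of earlier results on these questions. For the second-derivative penalty used in [1], and under the conditions of Section IV, the squared errors are as follows.

| | Coefficient | Covariate loadings | Response loadings |
|---|---|---|---|
| One subject | $J^{-2/3}$ | $J^{-5/6}$ | $J^{-1}$ |
| Two or more subjects | $J^{-4/5}$ | $J^{-1}$ | $J^{-1}$ |

Section II fixes notation and Section III describes the model. Section IV states the results, Section V gives the single-subject estimator, and Section VI discusses limitations. All proofs are in the appendix.

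## II. Notation and basic properties

Covariates have format $P_1\times\cdots\times P_L$ and responses have format $Q_1\times\cdots\times Q_M$. We vectorize both and put $P=\prod_lP_l$ and $Q=\prod_mQ_m$. Let $\mathcal U\subset\mathbb R^P$ and $\mathcal V\subset\mathbb R^Q$ be the sets of rank-one tensors of norm one in these formats. The set $\mathcal U$ is a compact smooth submanifold of dimension

$$d=\sum_{l=1}^L(P_l-1).$$

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the $L^2[0,1]$ norm. For a fixed integer $s\ge2$, the Sobolev space $H^s$ has norm $\|g\|_s^2=\|g\|^2+\|g^{(s)}\|^2$. It is an algebra and embeds compactly in $C^1$. The sampling times are $t_j=(j-\frac12)/J$, and $\langle g,\bar g\rangle_J=J^{-1}\sum_j\langle g(t_j),\bar g(t_j)\rangle$, with seminorm $\|\cdot\|_J$.

The orthogonal projection on a subspace $S$ is $\Pi_S$, and $\Delta(S,\bar S)=\|\Pi_S-\Pi_{\bar S}\|_{\rm op}$. If $\Delta<1$, the dimensions agree. When they agree, $\Delta$ is the largest distance to $S$ of a unit vector of $\bar S$.

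A function $z$ has *at least $k$ sign changes* if there are points $a_0<\cdots<a_k$ with $z(a_{i-1})z(a_i)<0$ for all $i$.

## III. Tensor-on-tensor functional regression with few subjects

Let the rows of $X(t)\in\mathbb R^{N\times P}$ be the covariates of the $N$ subjects. The path $X$ is observed, together with

$$Y_j=X(t_j)\beta(t_j)+E_j\in\mathbb R^{N\times Q},\qquad j=1,\dots,J.$$

The coefficient belongs to the CP class

$$\mathcal M_R=\Big\{\beta(t)=\sum_{r=1}^Rf_r(t)\,u_rv_r^{\rm T}:\ f_r\in H^s,\ u_r\in\mathcal U,\ v_r\in\mathcal V\Big\}.$$

We call $f_r$ the time courses, $u_r$ the covariate loadings and $v_r$ the response loadings. The rank is known, $N$ and all dimensions are fixed, and $J\to\infty$.

We assume throughout that $1\le R\le(P-1)Q$. For larger $R$, fewer than $P$ subjects give fewer than $R$ equations at each time, so the rank constraint saves no subjects.

Following [1], define

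$$\mathcal Q(\beta)=\|Y-X\beta\|_J^2+\theta\,\Omega(\beta),\qquad \Omega(\beta)=\|\beta^{(s)}\|^2+\|\beta\|_J^2,\qquad\theta\asymp J^{-2s/(2s+1)}.$$

A minimum over a CP class need not exist [14]. We therefore let $\hat\beta=\sum_r\hat f_r\hat u_r\hat v_r^{\rm T}$ be any estimator in $\mathcal M_R$ with

$$\mathcal Q(\hat\beta)\le\inf_{\mathcal M_R}\mathcal Q+J^{-1}.\tag{2}$$

*Remark 1.* Replacing each $f_r$ by its natural spline interpolant of degree $2s-1$ does not increase $\mathcal Q$. Thus, for $s=2$, this is the estimator of [1] with a knot at each sampling time and the ridge term placed on the values of the spline.

When $N=1$, we write $x(t)$ for the covariate vector and put

$$z_u(t)=\langle x(t),u\rangle,\qquad Z(u)=\{t\in[0,1]:z_u(t)=0\}.$$

The mean response is then $y=\sum_rg_rv_r$, where $g_r=f_rz_{u_r}$.

## IV. Theory

Fix a nonrandom $\beta^0\in\mathcal M_R$ with components $(f_r^0,u_r^0,v_r^0)$. Let $\mathcal N_\rho$ be the set of parameters for which $\|f_r-f_r^0\|_s$, $|u_r-u_r^0|$ and $|v_r-v_r^0|$ are all at most $\rho$. We use the following conditions.

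- **(C1)** The process $X$ has infinitely differentiable paths. For every $k$ and distinct times $\tau_1,\dots,\tau_k$, the vector $(X(\tau_1),\dots,X(\tau_k))$ has a Lebesgue density, bounded uniformly on compact sets of such tuples.
- **(C2)** The errors are independent of $X$. The stacked error vector is centered Gaussian, with covariance eigenvalues in a fixed interval $[\sigma_-^2,\sigma_+^2]\subset(0,\infty)$.
- **(C3)** The functions $f_1^0,\dots,f_R^0$ are linearly independent, and each has finitely many zeros.
- **(C4)** Unfold $v_r^0$ along its first mode as $a_rw_r^{\rm T}$. The vectors $a_1,\dots,a_R$ are linearly independent, and so are $w_1,\dots,w_R$.

*Remark 2.* Condition (C1) holds, for example, for independent Gaussian coordinates with squared-exponential covariance. Condition (C2) allows short-range dependence in time and correlation across voxels. Condition (C4) is automatic for $R=1$ and generic for $R\le\min(Q_1,Q/Q_1)$.

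### A. Identifiability

We say that $\beta$ is *identified* by the path $X$ if no other $\bar\beta\in\mathcal M_R$ satisfies $X\bar\beta=X\beta$ on $[0,1]$. For $N=1$, let $\mathcal E$ be the event that $z_u$ has at least $d+1$ sign changes for every $u\in\mathcal U$. This event depends only on the observed covariates.

**Theorem 1.** *Let $N=1$ and assume (C1), (C3) and (C4). The following hold almost surely.*

*(a) On $\mathcal E$, there is $\rho>0$ such that every coefficient in $\mathcal N_\rho$ is identified. Its components are unique up to order and signs.*

*(b) If some $z_u$ with $u\in\mathcal U$ has no zero, or some $z_{u_r^0}$ has fewer than $d$ zeros, then $\beta^0$ is not identified.*

The number of crossings is governed by the sum of the mode dimensions rather than their product. For long stationary recordings, the two parts give an exact criterion.

**Corollary 1.** *Assume (C3) and (C4). Let $x(t)=x^\circ(Tt)$, where $x^\circ$ is stationary and ergodic and satisfies (C1) on bounded intervals. If*

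$$\mathbb P\{\langle x^\circ(0),u\rangle>0\}>0\quad\text{for every }u\in\mathcal U,\tag{3}$$

*then $\mathbb P(\mathcal E)\to1$ as $T\to\infty$. If (3) fails, then for every $T$ the coefficient $\beta^0$ is almost surely not identified.*

Covariates with mean zero satisfy (3). A single covariate that is always positive, such as a raw pupil area, violates it.

### B. Convergence rate

All rates are conditional on $X$, and $\rho$ and the constants may depend on $X$ and $\beta^0$. A sequence $\epsilon_J$ is a *lower bound* for a loss if, for some $c>0$,

$$\liminf_{J\to\infty}\ \inf_{\text{estimators}}\ \sup_{\mathcal N_\rho}\ \mathbb P(\text{loss}\ge c\epsilon_J)>0.$$

It is the *minimax rate* if, in addition, some estimator has loss $O_P(\epsilon_J)$ uniformly over $\mathcal N_\rho$. Errors in loadings are measured after the best choice of order and signs. None of our estimators uses $\beta^0$ or $\rho$.

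**Theorem 2.** *Let $N=1$ and assume (C1)–(C4). For almost every path in $\mathcal E$ and all small $\rho>0$, the following hold.*

*(a) The minimax rates are*

$$J^{-s/(s+1)}\ \text{ for }\ \|\check\beta-\beta\|^2,\qquad J^{-(2s+1)/(2s+2)}\ \text{ for }\ \max_r|\check u_r-u_r|^2,$$

*and, if $Q\ge2$, $J^{-1}$ for $\max_r|\check v_r-v_r|^2$. Algorithm 1 attains all three.*

*(b) Suppose that $\beta=\beta^0$ and that the error entries are independent $N(0,\sigma^2)$. Let $\mathcal T_r$ be the tangent space of $\mathcal U$ at $u_r^0$, and let $(v_r^*)$ be the basis dual to $(v_r^0)$ in their span. Then*

$$\mathcal I_r=\sum_{\tau\in Z(u_r^0)}f_r^0(\tau)^2\,\Pi_{\mathcal T_r}x(\tau)x(\tau)^{\rm T}\Pi_{\mathcal T_r}$$

*is invertible on $\mathcal T_r$. With the kernel $K$ of Algorithm 1,*

$$J^{\frac{2s+1}{4s+4}}(\check u_r-u_r^0)\ \xrightarrow{\ d\ }\ N\Big(0,\ \sigma^2|v_r^*|^2\Big(\int K^2\Big)\mathcal I_r^{-1}\Big).$$

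The covariate loadings are thus finite-dimensional and identified, but cannot be estimated at the root-$J$ rate. The next theorem shows when the classical rates return. "Almost all loadings" refers to Lebesgue measure on the factor vectors before normalization.

**Theorem 3.** *Assume (C2) and (C3), and put $N^*=\max\{2,\lfloor R/Q\rfloor+1\}$.*

*(a) Let $N<N^*$, and let the matrices $u_r^0v_r^{0\rm T}$ be linearly independent. For every smooth path $X$ and every $\rho>0$, the sequence $J^{-s/(s+1)}$ is a lower bound for the squared $L^2$ error in $\beta$.*

*(b) Let $N\ge N^*$ and assume (C1). For almost all loadings, almost every path and all small $\rho>0$, the minimax rate for this error is $J^{-2s/(2s+1)}$, and the estimator (2) attains it. Moreover, uniformly over $\mathcal N_\rho$,*

$$\Delta\big(\operatorname{span}_r\hat u_r\hat v_r^{\rm T},\ \operatorname{span}_ru_rv_r^{\rm T}\big)=O_P(J^{-1/2}).$$

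*Under (C4), each loading also has error $O_P(J^{-1/2})$.*

*Remark 3.* Without the rank constraint, at least $P$ subjects are needed. With it, two suffice whenever $R<2Q$, which covers any practical rank for an image response.

## V. Algorithm and implementation

The single-subject estimator starts from (2), locates the crossings, and recovers the covariate loadings from them. Put $h=J^{-1/(2s+2)}$. Let $K$ be a smooth kernel supported on $[-1,1]$, with $\int K=1$ and $\int t^kK(t)\,dt=0$ for $1\le k\le s$. Write $K_h(t)=h^{-1}K(t/h)$.

**Algorithm 1.** Estimation of $\beta(t)$ from one subject.

1. Compute $\hat\beta$ from (2), and put $\hat g_r=\hat f_rz_{\hat u_r}$.
2. Put $m_r=J^{-1}\sum_j\hat g_r(t_j)Y_j$. Choose $\check v_1,\dots,\check v_R\in\mathcal V$ minimizing $\Delta(\operatorname{span}\check v_r,\operatorname{span}m_r)$ to within $J^{-1}$, with order and signs closest to $(\hat v_r)$. Let $G_{1j},\dots,G_{Rj}$ be the least squares coefficients of $Y_j$ on these vectors.
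3. Put $\check g_r(t)=J^{-1}\sum_jK_h(t_j-t)G_{rj}$. For the $k$-th zero of $z_{\hat u_r}$, let $\check\tau_{rk}$ be the nearest zero of $\check g_r$.
4. Let $\check u_r$ minimize $\sum_k\hat f_r(\check\tau_{rk})^2\langle x(\check\tau_{rk}),u\rangle^2$ over $u\in\mathcal U$, with sign closest to $\hat u_r$.
5. Divide $[0,1]$ into $\lceil1/h\rceil$ equal intervals. On each interval $I$, let $\check f_r$ be the polynomial $p$ of degree less than $s$ minimizing $\sum_{t_j\in I}\{G_{rj}-p(t_j)z_{\check u_r}(t_j)\}^2$.
6. Return $\check\beta=\sum_r\check f_r\check u_r\check v_r^{\rm T}$.

If a step is undefined, return the estimate from Step 1. The proof shows that this has probability tending to zero. For a vector covariate, Step 4 is an eigenvector computation.

## VI. Discussion

With one subject, the covariate loadings are determined by the covariate values at finitely many crossing times. With two subjects and $R<2Q$, the time courses can be eliminated by comparing the subjects, and crossings are no longer needed.

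The results have several limitations. Dimensions are fixed, and we do not track their effect on the constants. We analyze near-global minimizers, which alternating least squares is not guaranteed to find, and we report no numerical study. Conditions (C1) and (C2) exclude covariates and errors generated by finitely many random coefficients, such as those simulated in [1]. In the boundary case $NQ=R$ with $N\ge2$, we prove only the lower bound. Covariates that are rough or observed with error would need a separate analysis.

## Appendix: Proofs of Theorems 1, 2 and 3

Lemmas 1 and 2 are standard smoothing arguments, and Lemma 3 is Bulinskaya's lemma [15]. A Fourier example is also used to prove a generic rank statement in [11]. Lemma 8 extends the cross-relation idea of [16] to exterior products. The root-$J$ argument in Theorem 3 adapts that of [17].

Constants $c,C>0$ may change from line to line. All $O_P$ and $o_P$ bounds are uniform over $\mathcal N_\rho$, except in the proof of Theorem 2(b).

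### A. Technical lemmas

**Lemma 1.** *For $0<b\le1$, let $\|g\|_{s,b}^2=\|g\|^2+b^{2s}\|g^{(s)}\|^2$. There is a random variable $\xi_b$ with $\mathbb E\xi_b^2\le C/(Jb)$ such that, for all $g\in H^s$,*

$$\big|\|g\|_J^2-\|g\|^2\big|\le\frac{C}{Jb}\|g\|_{s,b}^2,\qquad|\langle E,g\rangle_J|\le\xi_b\|g\|_{s,b}.$$

*Proof.* The Sobolev inequalities on intervals of length comparable to $b$ give $b^{1/2}\|g\|_\infty+b\|g'\|\le C\|g\|_{s,b}$. The error of a Riemann sum is at most $J^{-1}$ times the total variation of the integrand. For $|g|^2$ this variation is at most $2\|g\|\|g'\|$, which proves the first bound.

Let $\xi_b$ be the norm of the functional $g\mapsto\langle E,g\rangle_J$. Each of the $JNQ$ coordinate evaluations has squared norm at most $C/b$. If $\Gamma$ is their Gram matrix, then $\mathbb E\xi_b^2\le\sigma_+^2J^{-2}\operatorname{tr}\Gamma\le C/(Jb)$. ∎

**Lemma 2.** *For every $N$, we have $\|X(\hat\beta-\beta)\|^2=O_P(\theta)$ and $\|\hat\beta\|_s=O_P(1)$.*

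*Proof.* Put $g=X(\hat\beta-\beta)$, $b=\theta^{1/(2s)}$ and $D^2=\|g\|^2+\theta\|\hat\beta\|_s^2+\theta$. Since $X$ is smooth and $\|\beta\|_s$ is bounded, $\|g\|_{s,b}\le CD$. By Lemma 1, $\Omega$ is equivalent to $\|\cdot\|_s^2$ for large $J$. From (2),

$$\|g\|_J^2+\theta\Omega(\hat\beta)\le2\langle E,g\rangle_J+\theta\Omega(\beta)+J^{-1}.$$

Lemma 1 now gives $cD^2\le C\xi_bD+C\theta$. Since $(Jb)^{-1}\asymp\theta$, we get $D^2=O_P(\theta)$. ∎

**Lemma 3.** *Let $\Phi$ be a random $C^1$ map from a $k$-dimensional manifold, possibly with boundary, to $\mathbb R^m$. Suppose that its values have locally uniformly bounded densities. If $m>k$, then almost surely $\Phi$ has no zero. If $m=k=1$, then almost surely all its zeros are simple.*

*Proof.* Cover a compact coordinate cube by $O(\epsilon^{-k})$ cells of diameter $\epsilon$. When the Lipschitz constant is at most $A$, a zero forces $|\Phi|\le A\epsilon$ at the center of some cell. This has probability $O(\epsilon^{m-k})$. Let $\epsilon\to0$ and then $A\to\infty$.

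For the second claim, suppose that $\Phi'$ oscillates by at most $\eta$ on each cell. A multiple zero then forces $|\Phi|\le\eta\epsilon$ at some center, which has probability $O(\eta)$. Let $\epsilon\to0$ and then $\eta\to0$. ∎

**Lemma 4.** *Let $B_r=a_rw_r^{\rm T}$, $r\le R$, where $(a_r)$ and $(w_r)$ are linearly independent families of unit vectors. Let $\bar B_1,\dots,\bar B_R$ be rank-one matrices of norm one, and put $\delta=\Delta(\operatorname{span}\bar B_r,\operatorname{span}B_r)$. If $\delta$ is small, then $|\bar B_r-B_r|\le C\delta$ for all $r$ after a change of order and signs. The constants are locally uniform in $(B_r)$.*

*Proof.* Let $(a_r^*)$ and $(w_r^*)$ be dual families. Write one of the barred matrices as $aw^{\rm T}=\sum_rc_rB_r+O(\delta)$, with unit factors. The matrix with entries $\langle a_r^*,a\rangle\langle w_k^*,w\rangle$ has rank at most one and equals $\operatorname{diag}(c)+O(\delta)$. So all but one of the $c_r$ are $O(\delta)$, and $aw^{\rm T}=\pm B_r+O(\delta)$ for some $r$.

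It remains to exclude two barred matrices $aw^{\rm T}$ and $\bar a\bar w^{\rm T}$ that both equal $B_1+O(\delta)$ after sign changes. They are distinct, because the barred family is independent. Choose the factors so that $a,\bar a=a_1+O(\delta)$ and $w,\bar w=w_1+O(\delta)$. Write $aw^{\rm T}-\bar a\bar w^{\rm T}=eD$ with $e>0$ and $|D|=1$. Then

$$e^2=2-2\langle a,\bar a\rangle\langle w,\bar w\rangle\ge\max\{|a-\bar a|^2,|w-\bar w|^2\}.$$

Since $eD=(a-\bar a)w^{\rm T}+\bar a(w-\bar w)^{\rm T}$, it follows that $a_r^{*\rm T}Dw_r^*=O(\delta)$ for $r\ne1$. As $D$ is within $\delta$ of $\operatorname{span}B_r$, we get $D=c_1B_1+O(\delta)$. But $D$ is orthogonal to $aw^{\rm T}+\bar a\bar w^{\rm T}=2B_1+O(\delta)$. Thus $c_1=O(\delta)$, contradicting $|D|=1$. ∎

In the next two lemmas $N=1$. We fix $r$ and write $f^0,u^0,\mathcal T$ for $f_r^0,u_r^0,\mathcal T_r$. Let $F$ be the finite zero set of $f^0$.

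**Lemma 5.** *Under (C1) and (C3), the following hold almost surely.*

*(i) The zeros of $z_{u^0}$ are simple and avoid $F\cup\{0,1\}$.*

*(ii) For any $k\le d$ distinct zeros $\tau_i$ of $z_{u^0}$, the vectors $\Pi_{\mathcal T}x(\tau_i)$ are linearly independent.*

*(iii) For no $u\in\mathcal U\setminus\{\pm u^0\}$ does $z_u$ vanish at $d+1$ points of $F\cup Z(u^0)$.*

*(iv) The functions $f_1^0z_{u_1^0},\dots,f_R^0z_{u_R^0}$ are linearly independent.*

*Proof.* Part (i) follows from (C1) and Lemma 3. Each field used below is a surjective linear image of finitely many values of $x$, with coefficients continuous in the parameter. It therefore satisfies the density assumption of Lemma 3.

For (ii), let $c$ range over the unit sphere of $\mathbb R^k$ and consider

$$(\tau_1,\dots,\tau_k,c)\mapsto\Big(z_{u^0}(\tau_1),\dots,z_{u^0}(\tau_k),\ \sum_ic_i\Pi_{\mathcal T}x(\tau_i)\Big).$$

Surjectivity holds because $\mathcal T\perp u^0$. There are $k+d$ components and only $2k-1$ parameters, so the field has no zero.

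For (iii), fix $j$ points of $F$ and let $k=d+1-j$ further distinct points range over $(0,1)\setminus F$. Record $z_u$ at all $d+1$ points and $z_{u^0}$ at the $k$ moving points. Surjectivity holds because $u$ and $u^0$ are independent. There are $d+1+k$ components and $d+k$ parameters, so again there is no zero.

For (iv), choose distinct times with $\det[f_r^0(\tau_k)]\ne0$. The determinant $\det[f_r^0(\tau_k)\langle x(\tau_k),u_r^0\rangle]$ is a polynomial in the $x(\tau_k)$. It is nonzero when they all equal a vector orthogonal to no $u_r^0$. Hence it is nonzero almost surely. ∎

**Lemma 6.** *Fix a path in $\mathcal E$ for which Lemma 5 holds. There are $\rho,c>0$ and disjoint closed intervals $I_k\subset(0,1)$, centered at the zeros of $z_{u^0}$, such that the following hold whenever $\|f-f^0\|_s\le2\rho$ and $u\in\mathcal U$ satisfies $|u-u^0|\le2\rho$.*

*(i) The set $Z(u)$ consists of one point $\tau_k(u)$ in the middle half of each $I_k$, and $\tau_k$ is Lipschitz in $u$. On $I_k$, the quantities $|f|$, $|z_u'|$ and $|(fz_u)'|$ are at least $c$. On $[0,1]$, $|z_u(t)|\asymp\operatorname{dist}(t,Z(u))$ uniformly.*

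*(ii) For all $\bar u\in\mathcal U$,*

$$\sum_k\langle x(\tau_k(u)),\bar u\rangle^2\ge c\min_\pm|\bar u\pm u|^2.$$

*(iii) If $\bar f$ is continuous, $\bar u\in\mathcal U$ and $\bar fz_{\bar u}=fz_u$, then $(\bar f,\bar u)=\pm(f,u)$.*

*Proof.* Part (i) follows from Lemma 5(i), the implicit function theorem and the embedding $H^s\subset C^1$.

Suppose that (ii) fails for all $\rho$ and $c$. Then there are $u_n\to u^0$ and $\bar u_n$ with $0<e_n=|\bar u_n-u_n|\le|\bar u_n+u_n|$ and

$$\langle x(\tau_k(u_n)),\bar u_n-u_n\rangle=\langle x(\tau_k(u_n)),\bar u_n\rangle=o(e_n)\quad\text{for all }k.$$

For any limit point $\bar u$ of $\bar u_n$, the function $z_{\bar u}$ vanishes on $Z(u^0)$, which has at least $d+1$ points. So $\bar u_n\to u^0$ by Lemma 5(iii). Along a subsequence, $(\bar u_n-u_n)/e_n$ then converges to a unit vector of $\mathcal T$ orthogonal to every $x(\tau_k(u^0))$. This contradicts Lemma 5(ii).

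For (iii), it suffices to prove that $\bar u=\pm u$, since $Z(u)$ is finite. Suppose that $\bar f_nz_{\bar u_n}=f_nz_{u_n}$, where $(f_n,u_n)\to(f^0,u^0)$, $\bar u_n\ne\pm u_n$ and $\bar u_n\to\bar u$. On $\mathcal E$, there are $d+1$ disjoint open intervals at whose endpoints $z_{\bar u}$ has opposite signs. For large $n$, each contains a zero of $z_{\bar u_n}$, which is also a zero of $f_nz_{u_n}$. Passing to the limit gives $d+1$ distinct common zeros of $z_{\bar u}$ and $f^0z_{u^0}$. Hence $\bar u=\pm u^0$ by Lemma 5(iii).

By (i), $z_{\bar u_n}$ then has a zero in each $I_k$ for large $n$, and this zero must be $\tau_k(u_n)$. Part (ii) gives $\bar u_n=\pm u_n$, a contradiction. ∎

The last two lemmas concern $N\ge N^*$, that is, $N\ge2$ and $NQ>R$. Put $B_r^0=u_r^0v_r^{0\rm T}$ and $S^0=\operatorname{span}B_r^0$.

**Lemma 7.** *Let $N\ge N^*$. For almost all loadings, the algebraic set*

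$$\mathcal D=\{A\in\mathbb C^{N\times P}:AB_1^0,\dots,AB_R^0\text{ are linearly dependent}\}$$

*has codimension at least two.*

*Proof.* The set $\mathcal D$ is a cone, and fiber dimension is upper semicontinuous in projective families [18]. So the complex factor vectors for which the claim fails form an algebraic set. It suffices to give one complex example in which the claim holds.

If $N\ge P$, take distinct coordinate matrices supported in the first $P-1$ rows. This is possible because $R\le(P-1)Q$. Every $A\in\mathcal D$ then has its first $P-1$ columns dependent, a condition of codimension $N-P+2\ge2$.

If $N<P$, it suffices to treat $R=NQ-1$, since deleting components shrinks $\mathcal D$. Index the components by the $R$-th roots of unity $\zeta$, and take

$$u_\zeta=(1,\zeta^Q,\dots,\zeta^{(P-1)Q})^{\rm T},\qquad v_\zeta=(1,\zeta,\dots,\zeta^{Q-1})^{\rm T}.$$

A geometric progression is a rank-one tensor in every format. For $(\kappa,\mu)\ne(0,0)$, let $A_{\kappa,\mu}$ have rows $e_1,\dots,e_{N-1},\kappa e_0+\mu e_N$, with coordinates numbered from zero. Since $\zeta^{NQ}=\zeta$, the entries of $A_{\kappa,\mu}u_\zeta v_\zeta^{\rm T}$ are

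$$\zeta^j\quad(Q\le j\le R),\qquad\kappa\zeta^k+\mu\zeta^{k+1}\quad(0\le k<Q).$$

The span of these functions of $\zeta$ contains $\zeta,\dots,\zeta^R$. This is immediate if $\kappa=0$, and otherwise follows by descending induction from $\zeta^Q$. They therefore span all functions on the roots of unity, which means that $A_{\kappa,\mu}\notin\mathcal D$.

Suppose that $\mathcal D$ has a component $\{p=0\}$ with $p$ irreducible. The connected group $GL_N(\mathbb C)$ preserves $\mathcal D$ by left multiplication, so it preserves this component and multiplies $p$ by scalars. Diagonal and permutation matrices show that $p$ is homogeneous of the same positive degree in each row. Then $p(A_{\kappa,\mu})$ vanishes at some $(\kappa,\mu)\ne(0,0)$, a contradiction. ∎

**Lemma 8.** *Assume (C1), (C3) and the conclusion of Lemma 7. Almost surely there are $\delta_0,C>0$ with the following property. Let $\beta,\bar\beta\in L^2$ take values in $R$-dimensional subspaces $S,\bar S$ of $\mathbb R^{P\times Q}$, where $\Delta(S,S^0)\le\delta_0$ and $\|\beta-\beta^0\|\le\delta_0$. Then, with $e=\|X(\bar\beta-\beta)\|$,*

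$$\Delta(\bar S,S)\le Ce,\qquad\|\bar\beta-\beta\|\le Ce\,(1+\|\bar\beta\|).$$

*Moreover, $|X(t)B|\ge|B|/C$ for all $t$ and all $B\in S$.*

*Proof.* The real points of $\mathcal D$ form finitely many manifolds of dimension at most $NP-2$. Lemma 3, applied to $(t,A)\mapsto X(t)-A$, shows that the path avoids $\mathcal D$. The last assertion follows by compactness.

*Step 1: a polynomial attached to a subspace.* Let $\mathcal W$ be the finite-dimensional space of homogeneous polynomial maps of degree $R$ from $\mathbb R^{N\times P}$ to $\bigwedge^R\mathbb R^{N\times Q}$, with a fixed Euclidean norm. For a subspace $S$ with basis $(B_r)$, put

$$\omega_S(A)=AB_1\wedge\cdots\wedge AB_R.$$

When this map is nonzero, we scale it to norm one. Write $\omega_0=\omega_{S^0}$.

Suppose that $\omega\in\mathcal W$ and that $\omega(A)$ is proportional to $\omega_0(A)$ for all real $A\notin\mathcal D$. Then $\omega=(p/q)\omega_0$ for coprime polynomials $p,q$. The polynomial $q$ divides every coordinate of $\omega_0$, so it is constant by Lemma 7. Comparing degrees gives

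$$\omega\in\mathbb R\omega_0.\tag{4}$$

Next suppose that $AB\wedge\omega_0(A)=0$ for all $A$. Off $\mathcal D$ we have $AB=\sum_rc_r(A)AB_r^0$. By Cramer's rule, each $c_r\omega_0$ extends to an element of $\mathcal W$, so each $c_r$ is constant by (4). Hence $B\in S^0$.

Thus the linear map $\Lambda_S:B\mapsto(A\mapsto AB\wedge\omega_S(A))$ has kernel exactly $S^0$ when $S=S^0$. Its kernel always contains $S$. By continuity of singular values, for $S$ near $S^0$,

$$\operatorname{dist}(B,S)\le C|\Lambda_SB|.\tag{5}$$

*Step 2: the mean response determines the polynomial.* Define the quadratic form

$$q_\beta(\omega)=\int_0^1\big|X(t)\beta(t)\wedge\omega(X(t))\big|^2dt.$$

We claim that $q_{\beta^0}$ almost surely has kernel $\mathbb R\omega_0$. By (C3) and continuity, we can choose $\dim\mathcal W$ disjoint sets of $R$ times, on each of which the values of $\beta^0$ form a basis of $S^0$. For these times $t$, consider the linear equations

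$$A_t\beta^0(t)\wedge\omega(A_t)=0\tag{6}$$

in $\omega$. They are always satisfied by $\omega_0$.

Suppose that $\omega$ satisfies (6) for every choice of $A_t$ at all times of one set. Then its exterior product with every vector of $AS^0$ vanishes at $A$. So $\omega(A)$ is proportional to $\omega_0(A)$ off $\mathcal D$, and (4) applies. Consequently, while the solution space is larger than $\mathbb R\omega_0$, each new set of times allows a choice of $A_t$ that lowers its dimension.

The system (6) therefore has corank one for some choice of $(A_t)$. One of its minors is then a nonzero polynomial, so the corank is one for almost every choice. Condition (C1) proves the claim.

*Step 3: stability.* The form $q_\beta$ is continuous in $\beta\in L^2$ and vanishes at $\omega_S$. For small $\delta_0$, it follows that $q_\beta(\omega)\ge c\operatorname{dist}(\omega,\mathbb R\omega_S)^2$.

Assume first that $\omega_{\bar S}\ne0$. Since $X\bar\beta\wedge\omega_{\bar S}(X)=0$, we have $q_\beta(\omega_{\bar S})\le Ce^2$. Hence $|\omega_{\bar S}-\omega_S|\le Ce$ for a suitable sign. For a unit $B\in\bar S$ we have $\Lambda_{\bar S}B=0$, and so $|\Lambda_SB|\le Ce$. Now (5) gives $\Delta(\bar S,S)\le Ce$.

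The subspaces with $\omega_{\bar S}\ne0$ are dense in the Grassmannian. The remaining case follows by rotating $\bar S$ and $\bar\beta$ slightly and taking a limit.

Finally, $\|\bar\beta-\Pi_S\bar\beta\|\le Ce\|\bar\beta\|$, and

$$\|\Pi_S\bar\beta-\beta\|\le C\|X(\Pi_S\bar\beta-\beta)\|\le Ce(1+\|\bar\beta\|).\qquad∎$$

### B. Proof of Theorem 1 and Corollary 1

(a) Take $\rho$ small enough for Lemmas 4 and 6. By Lemma 5(iv), we may also assume that the Gram matrix of $g_1,\dots,g_R$ is uniformly invertible on $\mathcal N_\rho$. The values of $y$ then span $V=\operatorname{span}v_r$.

If $\bar\beta\in\mathcal M_R$ gives the same mean, its response loadings span $V$. By Lemma 4 they equal the $v_r$, up to order and signs. Hence $\bar f_rz_{\bar u_r}=f_rz_{u_r}$ for every $r$, and Lemma 6(iii) applies.

(b) If some $z_{\bar u}$ has no zero, the same holds for nearby $\bar u$, so we may take $\bar u\ne\pm u_1^0$. Formula (1) then changes the first component, and hence the coefficient, without changing the mean.

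Suppose instead that $z_{u_r^0}$ has $k<d$ zeros. By Lemma 5(ii), the loadings $\bar u\in\mathcal U$ for which $z_{\bar u}$ vanishes at these points form a manifold of dimension $d-k>0$ near $u_r^0$. For nearby $\bar u$ on this manifold, $z_{\bar u}$ has exactly the same zeros, all simple. The quotient in (1) is therefore smooth, and we conclude as before. ∎

For Corollary 1, assume (3). By compactness of $\mathcal U$, there are finitely many open balls in $\mathbb R^P$, each of positive probability under $x^\circ(0)$, such that every $\langle\cdot,u\rangle$ is positive on one of them. Applying this to $-u$ shows that it is negative on another.

By ergodicity, the path completes $d+1$ successive rounds of visits to all the balls in an almost surely finite time. Each round gives every $z_u$ a further sign change. Hence $\mathbb P(\mathcal E)\to1$.

If (3) fails at $u$, then almost surely $z_u\le0$ everywhere. Its zeros are interior and simple, by (C1) and Lemma 3, so it has none. Theorem 1(b) applies. ∎

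### C. Proof of Theorem 2

Put $\varepsilon=h^{s+1/2}=(Jh)^{-1/2}$. The three rates in part (a) are $h^{2s}$, $\varepsilon^2$ and $J^{-1}$. We follow the steps of Algorithm 1.

*Step 1: consistency.* Let $(\gamma_r)$ be the basis dual to $(g_r)$ in their span in $L^2$, so that $v_r=\int\gamma_ry$. Let $\hat y=\sum_r\hat g_r\hat v_r$. The vectors $\int\gamma_r\hat y$ lie in $\operatorname{span}\hat v_r$, and by Lemma 2 they equal $v_r+o_P(1)$. Lemma 4 gives $\hat v_r-v_r=o_P(1)$ after relabeling. The $\hat v_r$ are thus uniformly independent with probability tending to one. Lemma 2 now yields $\|\hat f_r\|_s=O_P(1)$ and $\|\hat g_r-g_r\|=o_P(1)$.

Closed balls of $H^s$ are compact in the supremum norm. So any sequences with $(f_n,u_n)$ within $\rho$ of $(f_r^0,u_r^0)$, $\|\bar f_n\|_s$ bounded and $\|\bar f_nz_{\bar u_n}-f_nz_{u_n}\|\to0$ have limit points to which Lemma 6(iii) applies. Therefore, with suitable signs,

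$$|\hat u_r-u_r|+\|\hat f_r-f_r\|_\infty=o_P(1).\tag{7}$$

*Step 2: response loadings.* Lemma 1 with $b=1$ gives

$$m_k=\sum_r\langle\hat g_k,g_r\rangle_J\,v_r+O_P(J^{-1/2}).$$

By (7), the coefficient matrix differs by $o_P(1)$ from the Gram matrix of the $g_r$. So $\Delta(\operatorname{span}m_r,V)=O_P(J^{-1/2})$. The true loadings are feasible in the minimization, and hence $\Delta(\operatorname{span}\check v_r,V)=O_P(J^{-1/2})$. Lemma 4 gives $|\check v_r-v_r|=O_P(J^{-1/2})$.

Fix $r$ and drop it from the notation. With $\check v^*$ the corresponding vector of the basis dual to $(\check v_r)$,

$$G_j=g(t_j)+\eta(t_j)+\langle\check v^*,E_j\rangle,\qquad\|\eta\|_\infty=O_P(J^{-1/2}),\quad|\check v^*|=O_P(1).\tag{8}$$

*Step 3: crossing times.* Let $\tau_k=\tau_k(u)$. For $|t-\tau_k|\le h$, the function $f$ differs from its Taylor polynomial of degree $s-1$ at $\tau_k$ by at most $Ch^{s-1/2}\lambda_k$, where $\lambda_k=\|f^{(s)}\|_{L^2[\tau_k-h,\tau_k+h]}$. On the same interval $|z_u|\le Ch$.

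Since $z_u$ is smooth, $g=fz_u$ therefore differs by $O(\varepsilon\lambda_k+h^{s+1})$ from a polynomial of degree at most $s$ that vanishes at $\tau_k$. The integral of this polynomial against $K_h(\cdot-\tau_k)$ is zero. The Riemann sum error is $O((Jh)^{-1})$, so (8) gives

$$\check g(\tau_k)=\Big\langle\check v^*,\ \frac1J\sum_jK_h(t_j-\tau_k)E_j\Big\rangle+O(\varepsilon\lambda_k)+o_P(\varepsilon)=O_P(\varepsilon).\tag{9}$$

We also have $\sup_{I_k}|\check g'-g'|=o_P(1)$. Indeed, the deterministic part of $\check g'(t)$ is $\int K_h(a-t)g'(a)\,da+O((Jh^2)^{-1})$, and the functions $g'$ are equicontinuous. The term $\eta$ contributes $O_P(J^{-1/2}h^{-1})$. By Lemma 1, the noise contributes at most $C|\check v^*|\xi_hh^{-3/2}=O_P(h^{s-1})$.

By Lemma 6(i) and (9), with probability tending to one $\check g$ has exactly one zero $\check\tau_k$ in $I_k$, and

$$\check\tau_k-\tau_k=-\frac{\check g(\tau_k)}{f(\tau_k)z_u'(\tau_k)}\,(1+o_P(1))=O_P(\varepsilon).\tag{10}$$

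By (7), these are the zeros that the algorithm selects.

*Step 4: covariate loadings.* The weights $\hat f(\check\tau_k)^2$ are bounded above and away from zero with probability tending to one. By (10), the criterion is $O_P(\varepsilon^2)$ at $u$, and hence at $\check u$. Using (10) again gives $\langle x(\tau_k),\check u\rangle=O_P(\varepsilon)$ for all $k$. Lemma 6(ii) yields $|\check u-u|=O_P(\varepsilon)$.

*Step 5: time courses.* For an interval $I$ of the partition, put $\ell_I=h+\operatorname{dist}(I,Z(u))$. Then $\sum_I\ell_I^{-2}\le Ch^{-2}$. Since $\varepsilon=o(h)$, we may work on the event that the zeros of $z_{\check u}$ are within $h$ of those of $z_u$.

By Lemma 6(i), $|z_{\check u}|\le C\ell_I$ on $I$, and $|z_{\check u}|\ge c\ell_I$ on one of the two outer thirds of $I$. As $Jh\to\infty$, equivalence of norms on polynomials $p$ of degree less than $s$ gives

$$J^{-1}\sum_{t_j\in I}p(t_j)^2z_{\check u}(t_j)^2\ge c\,\ell_I^2\|p\|_{L^2(I)}^2.\tag{11}$$

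Let $p_I$ be a Taylor polynomial of $f$ of degree $s-1$ on $I$, so that $\sup_I|f-p_I|\le Ch^{s-1/2}\|f^{(s)}\|_{L^2(I)}$. On the grid points in $I$, the vector $(\check f-p_I)z_{\check u}$ is the orthogonal projection of

$$(f-p_I)z_{\check u}+\{f(z_u-z_{\check u})+\eta\}+\langle\check v^*,E\rangle$$

on the space of products $pz_{\check u}$. The term in braces is $O_P(\varepsilon)$ uniformly on $[0,1]$.

This space of products lies in the span of the functions $t^kx_i(t)$ with $k<s$ and $i\le P$, which does not depend on the errors. Let $\Xi_I$ be the total squared $\|\cdot\|_J$ norm of the projections of the coordinates of $E$, restricted to $I$, on that span. Then $\mathbb E\Xi_I\le C/J$. By (11),

$$\|\check f-f\|_{L^2(I)}^2\le Ch^{2s}\|f^{(s)}\|_{L^2(I)}^2+C\ell_I^{-2}\big\{O_P(h\varepsilon^2)+|\check v^*|^2\Xi_I\big\},$$

with the same $O_P$ term for every $I$. Since $h\varepsilon^2=J^{-1}$ and $(Jh^2)^{-1}=h^{2s}$, summing over $I$ gives $\|\check f-f\|^2=O_P(h^{2s})$. Together with Steps 2 and 4, this proves the upper bounds.

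*Lower bounds.* By (C2), the Kullback–Leibler divergence between two coefficients is at most $CJ\|X(\beta^1-\beta^0)\|_J^2$. If it stays bounded, then with probability bounded away from zero under one of the two hypotheses, any estimator errs by at least half their distance [19, Theorem 2.2].

For the coefficient we use a construction valid for every $N$. Suppose that

$$X(\tau)B=0\quad\text{for some }\tau\in[0,1]\text{ and some }B\in S^0\text{ with }|B|=1.\tag{12}$$

Let $\psi\ne0$ be smooth, even and supported on $[-1,1]$, and put

$$\beta^1(t)=\beta^0(t)+a\,h^{s-1/2}\psi\big((t-\tau)/h\big)B.$$

For a small constant $a>0$, this lies in $\mathcal N_\rho$, and $\|\beta^1-\beta^0\|^2\asymp h^{2s}$. Since $|X(t)B|\le C|t-\tau|$, the divergence is at most $CJh^{2s+2}=C$. So (12) implies the lower bound $h^{2s}$. On $\mathcal E$, (12) holds with $B=B_1^0$.

For the covariate loadings, choose $\bar u\in\mathcal U$ with $|\bar u-u_1^0|=a\varepsilon$. Write $z=z_{u_1^0}$, $\bar z=z_{\bar u}$ and $\ell(t)=\operatorname{dist}(t,Z(u_1^0))$. Let $\chi$ be a smooth cutoff equal to $0$ where $\ell\le h$ and to $1$ where $\ell\ge2h$, with $|\chi^{(k)}|\le Ch^{-k}$ for $k\le s$. Put

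$$\varphi=\chi\,\frac{z-\bar z}{\bar z},\qquad\bar f=f_1^0(1+\varphi).$$

Where $\ell\ge h$, we have $|\bar z|\ge c\ell$ for large $J$, and so $|\varphi^{(k)}|\le Ca\varepsilon\ell^{-k-1}$ for $k\le s$. Hence $\|\varphi\|_s^2\le Ca^2\varepsilon^2h^{-2s-1}=Ca^2$. For small $a$, replacing $(f_1^0,u_1^0)$ by $(\bar f,\bar u)$ therefore stays in $\mathcal N_\rho$. Moreover,

$$\bar f\bar z-f_1^0z=f_1^0(1-\chi)(\bar z-z).$$

This is $O(\varepsilon)$ and is supported on finitely many intervals of length $4h$. The divergence is at most $CJh\varepsilon^2=C$, which gives the lower bound $\varepsilon^2$.

For the response loadings, move $v_1^0$ by $J^{-1/2}$ within $\mathcal V$. The divergence is again bounded. This completes part (a).

*Part (b).* Invertibility of $\mathcal I$ follows from Lemma 5(i) and (ii). For the fixed function $f^0$, we have $\lambda_k\to0$. The kernel windows in (9) are eventually disjoint. Hence the variables $\check g(\tau_k)/\varepsilon$ converge jointly to independent centered normal variables with variance $\sigma^2|v^*|^2\int K^2$.

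By Step 4, $\check u=u^0+\varepsilon w+O_P(\varepsilon^2)$ with $w\in\mathcal T$ and $w=O_P(1)$. By (10),

$$\langle x(\check\tau_k),\check u\rangle=\varepsilon\langle x(\tau_k),w\rangle-\check g(\tau_k)/f^0(\tau_k)+o_P(\varepsilon).$$

The gradient of the criterion in Step 4 is orthogonal to the tangent space at $\check u$, and this space converges to $\mathcal T$. Substituting the last display into this condition gives

$$\mathcal Iw=\sum_kf^0(\tau_k)\,\frac{\check g(\tau_k)}{\varepsilon}\,\Pi_{\mathcal T}x(\tau_k)+o_P(1).$$

The right side is asymptotically centered normal with covariance $\sigma^2|v^*|^2(\int K^2)\mathcal I$, which proves the claim. ∎

### D. Proof of Theorem 3

(a) Here $N=1$ or $NQ\le R$. If (12) holds, the bound was proved above. Otherwise $B\mapsto X(t)B$ is injective on $S^0$ for every $t$, so $N=1$ or $NQ=R$. We show that $\mathcal N_\rho$ then contains two distinct coefficients with the same mean, so that no estimator is even consistent.

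If $N=1$, injectivity implies that $z_{u_1^0}$ has no zero. Apply (1) with $\bar u$ close to $u_1^0$.

If $NQ=R$, perturb the loadings slightly to obtain matrices $\bar B_r$ with $\bar B_1\notin S^0$. This is possible because $R<PQ$ and every nonempty open set of rank-one tensors spans the whole space. The matrices $X(t)\bar B_r$ still form a basis of $\mathbb R^{N\times Q}$ for every $t$. The coordinates $\bar f_r$ of $X\beta^0$ in this basis are close to $f_r^0$ in $H^s$. Thus $\bar\beta=\sum_r\bar f_r\bar B_r$ lies in $\mathcal N_\rho$ and has the same mean as $\beta^0$. It differs from $\beta^0$, because the values of $\beta^0$ span $S^0\ne\operatorname{span}\bar B_r$.

(b) Let $S=\operatorname{span}u_rv_r^{\rm T}$. Choose $\rho$ so that $\Delta(S,S^0)$ and $\|\beta-\beta^0\|$ are at most $\delta_0/2$ on $\mathcal N_\rho$, and so that the Gram matrix of the $f_r$ is uniformly invertible. Lemmas 2, 7 and 8 give

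$$\|\hat\beta-\beta\|^2=O_P(\theta).$$

In particular, $\hat S=\operatorname{span}\hat u_r\hat v_r^{\rm T}$ has dimension $R$ with probability tending to one.

For the matching lower bound, vary only $f_1$. Since $X$ is bounded, the divergences are at most a constant times those in ordinary Gaussian regression. The construction with disjoint bumps in [19, Section 2.6.1] then gives the lower bound $J^{-2s/(2s+1)}$ on any $H^s$ ball.

It remains to bound $\delta=\Delta(\hat S,S)$. Let $L(t)B$ be the element $B'\in S$ that minimizes $|X(t)(B-B')|$. By the last assertion of Lemma 8, $L(t)$ is a linear map, smooth in $t$ with bounds uniform over $\mathcal N_\rho$, and it is the identity on $S$. Put

$$\tilde\beta=L\hat\beta\in\mathcal M_R,\qquad\gamma=\hat\beta-\tilde\beta=(I-L)(I-\Pi_S)\hat\beta.$$

The derivatives of $\hat\beta$ also take values in $\hat S$. Hence $\|\gamma\|_s\le C\delta\|\hat\beta\|_s=O_P(1)\,\delta$.

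At each time, $X\gamma$ is orthogonal to $XS$, which contains $X(\beta-\tilde\beta)$. Comparing $\hat\beta$ with $\tilde\beta$ in (2) and using Lemma 1 with $b=1$, we obtain

$$\|X\gamma\|_J^2\le2\langle E,X\gamma\rangle_J+\theta\{\Omega(\tilde\beta)-\Omega(\hat\beta)\}+J^{-1}\le O_P(J^{-1/2}+\theta)\,\delta+J^{-1}.$$

Also $\tilde\beta-\beta=L(\hat\beta-\beta)$ is $o_P(1)$ in $L^2$. With probability tending to one, Lemma 8 therefore applies with $\tilde\beta$ in place of $\beta$ and $\hat\beta$ in place of $\bar\beta$. Together with Lemma 1, it gives

$$c\delta^2\le\|X\gamma\|^2\le\|X\gamma\|_J^2+O_P(J^{-1}).$$

Since $\theta=O(J^{-1/2})$, the last two displays imply $\delta=O_P(J^{-1/2})$.

Under (C4), unfold $u_rv_r^{\rm T}$ as $a_r(w_r\otimes u_r)^{\rm T}$. Both families of factors are linearly independent, so Lemma 4 gives $|\hat u_r\hat v_r^{\rm T}-u_rv_r^{\rm T}|=O_P(J^{-1/2})$ after relabeling. The same bound follows for the unit vectors $\hat u_r$ and $\hat v_r$, with suitable signs. ∎
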